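# A SHORT PROOF THAT THE INVERSE-SIZED BFGS UPDATE IS ω-OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Wolkowicz showed in 1993 that Oren–Luenberger sizing comes from a least-change principle for the measure

$$\omega(A)=\frac{\operatorname{trace}(A)/n}{\det(A)^{1/n}}.$$

For $B_c$ symmetric positive definite and $y^Ts>0$, the inverse-sized BFGS update uniquely minimizes $\omega(B_c^{-1}B)$ over the symmetric positive definite matrices $B$ with $Bs=y$. This note proves their theorem from a one-line trace identity and the arithmetic-geometric mean inequality. The identity shows that replacing $B_c$ by its update only multiplies the objective by a constant on the feasible set. It gives existence, uniqueness, the trace formula for the sizing factor, and the Lagrange multiplier. The optimal value is a product of two determinants of rank-one changes to the identity matrix.

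**Key words.** quasi-Newton methods, least-change secant methods, sizing, BFGS update, DFP update, arithmetic-geometric mean inequality

**AMS subject classifications.** 90C53, 65K05, 15A45

## 1. Introduction.

A secant method for minimizing a smooth function on $\mathbb R^n$ carries a symmetric positive definite (s.p.d.) approximation $B_c$ of the Hessian, with inverse $H_c$. After a step $s$ has changed the gradient by $y$, the method replaces $B_c$ by a matrix $B_+=H_+^{-1}$ with $B_+s=y$. We write

$$a=y^TH_cy,\qquad b=y^Ts,\qquad c=s^TB_cs,$$

and assume throughout that $b>0$, so that $a$ and $c$ are positive as well. The BFGS update of an s.p.d. matrix $H^{-1}$ is the matrix whose inverse is

$$H+\frac{rs^T+sr^T}{b}-\frac{r^Ty}{b^2}\,ss^T,\qquad r=s-Hy. \tag{1.1}$$

The DFP update of $B$ is given by the same expression with $(H,s,y)$ replaced by $(B,y,s)$. Oren and Luenberger [1] proposed multiplying the current approximation by a scalar before updating it. In the terminology of Dennis and Wolkowicz [2], passing to $(b/c)B_c$ is *sizing* and passing to $(b/a)H_c$ is *inverse sizing*.

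The main result of [2], Theorem 5.1 there, says that inverse sizing followed by the BFGS update minimizes $\omega(H_cB)$ over all s.p.d. $B$ with $Bs=y$, where

$$\omega(A)=\frac{\operatorname{trace}(A)}{n\det(A)^{1/n}}. \tag{1.2}$$

(For later uses of this measure, see [3], [4].) The proof in [2] is the only published one known to us. It obtains a minimizer by compactness, using a comparison of $\omega$ with the $\ell_2$ condition number. It then invokes pseudoconvexity and solves the Lagrange equations up to a scalar. The scalar and the optimal value come from a separate minimization over the Broyden class, which rests on eigenvalue formulas of Schnabel [5].

The arguments closest to ours concern the measure $\psi(A)=\operatorname{trace}(A)-\log\det(A)$ of Byrd and Nocedal [6], for which Fletcher [7] showed that the unsized BFGS update is optimal. Güler, Gürtuna, and Shevchenko [8] simplified such problems by working in the space of symmetric matrices, where the normals to the secant constraint are the matrices $us^T+su^T$. Kanamori and Ohara [9] view the BFGS update and certain self-scaling updates as Bregman projections, which satisfy an additive Pythagorean identity. Pavon [10] rederives Fletcher's result by noting that the secant equation makes certain trace terms constant. We borrow from this work the idea of changing $H_c$ by a normal to the constraint. Our observation is that inverse sizing makes the resulting constant in the trace equal to zero, so that the idea applies directly to the quotient $\omega$.

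In §2 we record two elementary facts. In §3 we prove the theorem with all of its supplementary formulas, and deduce its DFP counterpart. No result of [2] is assumed, and the hypothesis $ac\ne b^2$ made there is not needed. In §4 we compare the proof with the other routes.

## 2. Preliminaries.

The only inequality we use is the following one, which also appears in [2, Proposition 2.1].

LEMMA 2.1. *If $H$ and $B$ are* s.p.d., *then $\omega(HB)\ge1$, with equality exactly when $B$ is a multiple of $H^{-1}$.*

*Proof.* The matrix $HB$ is similar to $B^{1/2}HB^{1/2}$, so it is diagonalizable with positive eigenvalues. Their arithmetic mean divided by their geometric mean is $\omega(HB)$. This ratio is at least one. It equals one exactly when the eigenvalues coincide, i.e., when $HB$ is a multiple of $I$. □

For vectors $p$ and $q$, the eigenvalues of $pq^T$ are $q^Tp,0,\dots,0$. Hence

$$\det(I+pq^T)=1+q^Tp. \tag{2.1}$$

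As in [2], a *Lagrange multiplier* for the secant equation at a feasible $B_+$ is a vector $\lambda$ for which

$$L(B)=\omega(H_cB)+\lambda^T(Bs-y) \tag{2.2}$$

has zero derivative at $B_+$ in every symmetric direction.

## 3. ω-optimal updates.

We now state and prove the theorem of Dennis and Wolkowicz.

THEOREM 3.1. *Let $B_c$ be* s.p.d. *and $b>0$. Set*

$$\alpha=\frac ba,\qquad u=\frac{s-\alpha H_cy}{b},\qquad H_+=\alpha H_c+us^T+su^T. \tag{3.1}$$

*Then $H_+$ is* s.p.d. *Its inverse $B_+$ is the* BFGS *update of $(1/\alpha)B_c$ and is the unique solution of*

$$\begin{array}{ll}\min&\omega(H_cB)\\ \textit{subject to}&Bs=y,\quad B\ \text{s.p.d.}\end{array}$$

*Moreover,*

$$\alpha=\frac{n}{\operatorname{trace}(H_cB_+)},\qquad \omega(H_cB_+)=\left(\frac{ac}{b^2}\right)^{1/n},$$

*and the secant equation has exactly one Lagrange multiplier, namely*

$$\frac{2(s-\alpha H_cy)}{\alpha bn\det(H_cB_+)^{1/n}}.$$

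*Proof.* The definitions of $\alpha$ and $u$ say that

$$u^Ty=0,\qquad(\alpha H_c+us^T)y=s. \tag{3.2}$$

Thus $H_+y=s$, and (1.1) with $H=\alpha H_c$ and $r=bu$ reduces to $H_+$. Since $s^Ty\neq0$, every $x\ne0$ can be written as $x=z+ty$ with $s^Tz=0$, and then

$$x^TH_+x=\alpha z^TH_cz+t^2b>0.$$

So $H_+$ is s.p.d. and $B_+$ is feasible.

*Optimality.* Let $B$ be any s.p.d. matrix. Because $u^Ty=0$,

$$\operatorname{trace}(H_+B)=\alpha\operatorname{trace}(H_cB)+2u^T(Bs-y). \tag{3.3}$$

Dividing by $\alpha n\det(H_cB)^{1/n}$ gives

$$\rho\,\omega(H_+B)=\omega(H_cB)+\lambda(B)^T(Bs-y), \tag{3.4}$$

where

$$\rho=\left(\frac{\det H_+}{\det(\alpha H_c)}\right)^{1/n},\qquad \lambda(B)=\frac{2u}{\alpha n\det(H_cB)^{1/n}}.$$

If $Bs=y$, then (3.4) and Lemma 2.1 yield

$$\omega(H_cB)=\rho\,\omega(H_+B)\ge\rho,$$

with equality exactly when $B$ is a multiple of $B_+$. The only feasible multiple is $B_+$ itself. Hence $B_+$ is the unique solution and $\rho$ is the optimal value. Taking $B=B_+$ in (3.3) gives $n=\alpha\operatorname{trace}(H_cB_+)$.

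*The optimal value.* By (3.2),

$$H_+=(\alpha H_c+us^T)(I+yu^T)=(I+\alpha^{-1}us^TB_c)\,(\alpha H_c)\,(I+yu^T).$$

Therefore (2.1) gives

$$\rho^n=\left(1+\frac{s^TB_cu}{\alpha}\right)(1+u^Ty)=1+\frac{c-\alpha b}{\alpha b}=\frac{ac}{b^2}.$$

*The multiplier.* By Lemma 2.1, $B_+$ minimizes the left side of (3.4) over the open cone of all s.p.d. matrices. So the right side has zero derivative at $B_+$. Since $B_+s-y=0$, the product rule shows that this derivative is unchanged if the smooth function $\lambda(B)$ is replaced by the constant $\lambda(B_+)$. Thus $\lambda(B_+)$, which is the stated vector, is a multiplier.

The difference $d$ of two multipliers satisfies $d^TEs=0$ for all symmetric $E$. The choice $E=ds^T+sd^T$ gives $\|d\|^2\|s\|^2+(d^Ts)^2=0$, so $d=0$. □

The dual statement is [2, Corollary 5.1].

COROLLARY 3.1. *Let $B_c$ be* s.p.d. *and $b>0$. Set*

$$\alpha=\frac bc,\qquad u=\frac{y-\alpha B_cs}{b},\qquad B_+=\alpha B_c+uy^T+yu^T.$$

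*Then $B_+$ is* s.p.d. *and is the* DFP *update of $\alpha B_c$. Its inverse $H_+$ is the unique minimizer of $\omega(B_cH)$ over the* s.p.d. *matrices $H$ with $Hy=s$. The optimal value is $(ac/b^2)^{1/n}$, we have $\alpha=n/\operatorname{trace}(B_cH_+)$, and the unique multiplier for $Hy=s$ is*

$$\frac{2(y-\alpha B_cs)}{\alpha bn\det(B_cH_+)^{1/n}}.$$

*Proof.* Apply Theorem 3.1 with $(H_c,y,s)$ in place of $(B_c,s,y)$. This interchanges $a$ and $c$ and leaves $b$ fixed. □

(The multiplier in [2, Corollary 5.1] has $B_cy$ in place of $B_cs$, evidently a misprint.)

## 4. Concluding remarks.

The proof above uses no compactness, no pseudoconvexity, and nothing about the Broyden class or the eigenvalues of its members. Calculus enters only for the multiplier, whose definition requires it, and the gradient of $\omega$ is never computed. The positive definiteness and the determinant of a BFGS update are classical (see, e.g., [6]); we included their proofs to keep the argument self-contained.

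Although we presented the proof as a verification, it also produces the update. For arbitrary $\alpha$ and $u$, the matrix $H=\alpha H_c+us^T+su^T$ satisfies

$$\operatorname{trace}(HB)=\alpha\operatorname{trace}(H_cB)+2u^Ty$$

for all feasible $B$. An additive constant in the trace is harmless for $\psi$, but for the quotient $\omega$ we want $u^Ty=0$. Under this condition $Hy=s$ forces $u=(s-\alpha H_cy)/b$, and $u^Ty=0$ then forces $\alpha=b/a$.

One could instead pass from $\psi$ to $\omega$ through the known relation

$$\min_{t>0}\psi(tA)=n+n\log\omega(A)$$

(cf. [11]). That route needs Fletcher's theorem for each matrix $B_c/t$, the trace and determinant of the resulting updates, and a second minimization over $t$. In §3 the two minimizations are replaced by a single use of Lemma 2.1. For the update of Theorem 3.1 and every feasible $B$, identity (3.4) reads

$$\omega(H_cB)=\omega(H_cB_+)\,\omega(H_+B),$$

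which is a multiplicative counterpart of the Pythagorean identity in [9].

## REFERENCES

[1] S. S. OREN AND D. G. LUENBERGER, *Self-scaling variable metric (SSVM) algorithms, part I. Criteria and sufficient conditions for scaling a class of algorithms*, Management Sci., 20 (1974), pp. 845–862.

[2] J. E. DENNIS, JR. AND H. WOLKOWICZ, *Sizing and least-change secant methods*, SIAM J. Numer. Anal., 30 (1993), pp. 1291–1314.

[3] H. WOLKOWICZ, *Measures for symmetric rank-one updates*, Math. Oper. Res., 19 (1994), pp. 815–830.

[4] W. L. JUNG, D. TORREGROSA-BELÉN, AND H. WOLKOWICZ, *The ω-condition number: Applications to optimal preconditioning and low rank generalized Jacobian updating*, arXiv:2308.13195, 2023.

[5] R. B. SCHNABEL, *Analysing and improving quasi-Newton methods for unconstrained optimization*, Ph.D. thesis, Department of Computer Science, Cornell University, Ithaca, NY, 1977.

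[6] R. H. BYRD AND J. NOCEDAL, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[7] R. FLETCHER, *A new variational result for quasi-Newton formulae*, SIAM J. Optim., 1 (1991), pp. 18–21.

[8] O. GÜLER, F. GÜRTUNA, AND O. SHEVCHENKO, *Duality in quasi-Newton methods and new variational characterizations of the DFP and BFGS updates*, Optimization Online, report 1789, September 2007.

[9] T. KANAMORI AND A. OHARA, *A Bregman extension of quasi-Newton updates I: An information geometrical framework*, arXiv:1010.2847, 2010.

[10] M. PAVON, *A variational derivation of a class of BFGS-like methods*, arXiv:1712.00680, 2017.

[11] A. A. BOCK AND M. S. ANDERSEN, *Connecting Kaporin's condition number and the Bregman log determinant divergence*, preprint, 2025.
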